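# Commensurable Rate-Proportional Gains Make the Primal-Dual Flow Converge on Every Multi-tree Network

Claude

*Autonomous unpublished manuscript*

***Abstract*— When a source spreads its traffic over several paths or multicast trees, utility is not strictly concave in the rates being controlled, and the primal-dual algorithm can oscillate forever. Existing guarantees add damping to the algorithm or impose a rank condition on the network. We show that neither is necessary. In the fluid model without feedback delay, let each tree adapt at a speed proportional to its own rate, with one constant per source and rational ratios between these constants. Then, for every topology, all capacities and all smooth strictly concave utilities, every trajectory with positive initial rates converges to optimal rates and prices. The proof rests on a rigidity theorem for motion in exponential potentials with integer exponents, obtained by continuing the motion to complex time. Nonlinearity alone does not suffice: for every rational power in $[0,1)$, gains proportional to that power of the rate oscillate on some network. We also prove a power-law convergence rate at nondegenerate limits, and obtain a plain multiplicative-weights flow that solves every rational zero-sum matrix game.**

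## I. Introduction

In a peer-to-peer (P2P) video conference, each participant splits its stream among several multicast trees and adjusts the split as the network changes. Chen, Ponec, Sengupta, Li and Chou [1] showed that the primal-dual algorithm suits this task. Its prices are queuing delays, which the network produces by itself and which peers can measure. Its saddle points solve the utility maximization problem exactly.

The difficulty is convergence. Utility depends on the total rate of a source, so it does not damp the movement of traffic from one tree to another. Rates and queues can then swing indefinitely while every total stays optimal. This happens even with one source and two receivers.

Chen et al. identify the use of primal-dual algorithms with multiple paths or trees as an open problem. They give a sufficient condition for convergence, namely observability of a certain linear system, and check it for conferences limited only by peer uplinks. In general the condition depends on the location and capacity of the bottlenecks, which peers do not know.

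This paper asks whether the gains can be fixed once so that the algorithm converges on *every* network. In the delay-free fluid model, they can. Each tree should adapt in proportion to its current rate.

### A. Related Work

Primal-dual dynamics go back to Arrow, Hurwicz and Uzawa [2]. In network utility maximization [3], they converge for strictly concave objectives, including when the gains depend on the rates [4]. Voice [5] gave a multi-path example that oscillates.

One response is to change the problem or the dynamics. Penalty methods [6] solve an approximation of the problem. Proximal and augmented methods [7], [8], [9] add auxiliary variables or damping terms.

A second response is to ask when the original dynamics converge. For constant gains, the limiting motion is linear. This underlies the criterion in [1], and Holding and Lestas [9] establish it for general constrained saddle problems. Wang and Chizat [10] show that partial curvature gives local convergence for generic problem data. These results necessarily leave out the resonant instances.

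Peng, Walid, Hwang and Low [11] study a class of multi-path algorithms with rate-dependent gains, which includes the rule analyzed here. Their stability theorem needs a negative definite Jacobian. That hypothesis fails when utility depends only on the total rate. We know of no earlier convergence theorem, for any choice of gains, that covers every instance of such utilities without added damping.

Our key step resembles Saari's problem in celestial mechanics, which asks whether motions with constant moment of inertia, and hence constant potential, are rigid. That problem has been approached through algebraic geometry [12], complex continuation [13] and genericity [14]. We use the logarithmic Gauss map of Kapranov [15], in the spirit of Bergman's description of varieties at infinity [16]. We also borrow the test-function method of Mitidieri and Pohozaev [17].

### B. Our Contributions

All results concern continuous time without feedback delay, as does the analysis in [1].

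- **Convergence on Every Network:** Suppose that the gains are rate-proportional, with one constant per source and rational ratios between the constants. Then every trajectory with positive initial rates converges to a saddle point (Theorem 2). No rank, uniqueness or complementarity assumption is made. Equal constants always work.
- **Rigidity at Constant Potential:** Let a particle move in a uniform field and a potential that is a positive sum of exponentials with integer exponents. If the sum stays constant, then so does each term (Theorem 1). This replaces the observability condition of [1], and it applies even where the linearized system has undamped modes.
- **Speed of Convergence:** Under nonzero curvature and strict complementarity at the limit, the error decays at least as a power of time. In general this cannot be improved to an exponential rate (Theorem 3).
- **Failure of Smaller Powers:** For each rational $\gamma\in[0,1)$, gains proportional to the $\gamma$-th power of the rate admit a periodic orbit on some single-source network (Theorem 4).

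Section II sets up the model, and Section III states the results. Section IV gives applications, and Section V concludes. The proofs are in the Appendix.

## II. Problem Formulation

### A. Optimization Framework

We use the tree formulation of [1]. There is a finite set $J$ of links with capacities $C_j>0$. A finite set $M$ of trees is partitioned among the sources $s\in S$, and we write $m\in s$ when tree $m$ belongs to $s$. A path is a tree with one receiver.

Let $A_{jm}$ count the branches of tree $m$ that cross link $j$. More generally, a *network* may have any nonnegative rational matrix $A$ with no zero column. The bottlenecks need not be peer uplinks.

Tree rates $x\ge0$ give source rates $z_s=\sum_{m\in s}x_m$ and link loads $y_j=(Ax)_j$. Each helper $h$ in a possibly empty set $H$ forwards at rate $y_h=\sum_m A^H_{hm}x_m$, where $A^H\ge0$. Let $Bx$ be the vector of all source rates and helper rates. The problem is

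$$\max_{x\ge0}\ \sum_{s\in S}U_s(z_s)-\sum_{h\in H}G_h(y_h)\quad\text{subject to } Ax\le C. \tag{1}$$

We make the following assumptions throughout.

- Each $U_s$ is strictly concave and twice continuously differentiable on $(0,\infty)$. Either $U_s'(0+)=\infty$, or this smoothness extends to $0$.
- Each $G_h$ is strictly convex and twice continuously differentiable on $[0,\infty)$.

The feasible set is compact and contains a positive vector. Hence an optimum exists, and it has $z_s>0$ whenever $U_s'(0+)=\infty$.

For link prices $p$, define the tree prices and marginal net utilities by

$$q=A^Tp,\qquad g_m(x)=U_s'(z_s)-\sum_hA^H_{hm}G_h'(y_h)\quad(m\in s).$$

A vector $x$ is optimal exactly when some $p$ satisfies the Karush-Kuhn-Tucker conditions: for all $j$ and $m$,

$$x,p\ge0,\quad Ax\le C,\quad p_j(C_j-y_j)=0,\quad x_m\big(q_m-g_m(x)\big)=0, \tag{2}$$

$$g_m(x)\le q_m. \tag{3}$$

We call such a pair $(x,p)$ a *saddle point*.

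### B. Primal-Dual Algorithms

For positive constants $k_m,\kappa_j$ and an exponent $\gamma\ge0$, consider

$$\dot x_m=k_m\,x_m^{\gamma}\,\big(g_m(x)-q_m\big), \tag{4}$$

$$\dot p_j=\kappa_j\,(y_j-C_j)^+_{p_j}. \tag{5}$$

Here $(a)^+_p$ equals $a$ if $p>0$, and $\max(a,0)$ if $p=0$. When $\kappa_j=1/C_j$, the price $p_j$ is the queuing delay. The algorithm of [1] has these prices and $\gamma=0$, with a projection that keeps $x\ge0$.

Trajectories are locally absolutely continuous and satisfy the equations almost everywhere. Local existence and uniqueness from $x(0)>0$, $p(0)\ge0$ are standard for projected systems [18].

### C. Resonance in a Three-Peer Session

The following is a P2P version of the oscillation in [5]. A source with uplink $C_0$ serves two receivers with uplinks $C_1$ and $C_2$, where $C_0>C_1+C_2$. Tree $0$ sends directly to both receivers. For $i=1,2$, tree $i$ sends to receiver $i$, which forwards to the other. The three uplink loads are $2x_0+x_1+x_2$, $x_1$ and $x_2$.

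Take $U(z)=\beta\log z$, $\kappa_j=1/C_j$ and $\gamma=0$. Put $\mu=\beta/(C_0+C_1+C_2)$, and suppose that $k_1/C_1=k_2/C_2=\omega^2$. For small $\epsilon$, substitution shows that

$$x_0=\tfrac12(C_0-C_1-C_2),\qquad x_1=C_1+\epsilon\sin\omega t,\qquad x_2=C_2-\epsilon\sin\omega t,$$

$$p_0=\mu,\qquad p_1=\mu-\frac{\epsilon\cos\omega t}{C_1\omega},\qquad p_2=\mu+\frac{\epsilon\cos\omega t}{C_2\omega}$$

is a trajectory. Thus every choice of constant gains fails for some uplinks. This session lies outside the conferencing theorem of [1], in which all participants are sources.

## III. Convergence with Rate-Proportional Gains

Except in Section III-D, we now take $\gamma=1$ and $k_m=k_s$ for all $m\in s$. The rate equation becomes

$$\dot x_m=k_s\,x_m\,\big(g_m(x)-q_m\big),\qquad m\in s. \tag{6}$$

We call the gains *commensurable* if every ratio $k_s/k_{s'}$ is rational.

### A. The Limiting Motion

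A Lyapunov argument shows that the source and helper rates become optimal. The remaining motion is described by the following *undamped system*, for subsets $P\subseteq M$ and $Q\subseteq J$:

$$\dot x_m=-k_mx_m\sum_{j\in Q}A_{jm}v_j\quad(m\in P),\qquad \dot v_j=\kappa_j\Big(\sum_{m\in P}A_{jm}x_m-C_j\Big)\quad(j\in Q). \tag{7}$$

Fix a saddle point $(x^*,p^*)$, and write $g^*=g(x^*)$ and $q^*=A^Tp^*$.

**Lemma 1:** Every trajectory of (5)–(6) with $x(0)>0$ and $p(0)\ge0$ exists for all $t\ge0$ and is bounded. Each of its limit points is the value at time $0$ of a bounded, continuous, nonnegative curve $(\bar x(t),\bar p(t))$, $t\in\mathbb R$, with these properties.

(a) $B\bar x(t)=Bx^*$ and $\dot{\bar x}_m=k_m\bar x_m(g_m^*-\bar q_m)$ for all $t$.

(b) The function $\bar p_j(t)-\kappa_j\int_0^t(\bar y_j-C_j)$ is nondecreasing. It is locally constant wherever $\bar p_j>0$.

(c) The support $P$ of $\bar x(t)$ does not depend on $t$. Near each time in an open dense subset of $\mathbb R$, the pair $\bar x$, $v=\bar p-p^*$ solves (7) for some $Q$.

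*Proof:* See Appendix A. ■

With constant gains the corresponding system is linear, and its oscillations are determined by eigenvalues. System (7) is instead a nonlinear Hamiltonian system of Toda type, and it can have many oscillating solutions. We must show that none of them keeps all the source rates constant.

### B. Motion at Constant Potential

Let

$$f(\theta)=\sum_m c_m e^{\alpha_m\cdot\theta},\qquad c_m>0,\quad \alpha_m\in\mathbb Z^d, \tag{8}$$

be a finite sum. For complex vectors, $a\cdot b=\sum_ja_jb_j$ involves no conjugation, and $|a|$ is the Hermitian norm.

**Theorem 1:** Let $f$ be as in (8), let $\Gamma$ be a real symmetric positive definite matrix, and let $b\in\mathbb R^d$. Suppose that a real solution of

$$\ddot\theta=\Gamma\big(b-\nabla f(\theta)\big) \tag{9}$$

has $f(\theta(t))$ constant on an open interval. Then every $\alpha_m\cdot\theta(t)$ is constant on that interval.

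*Proof:* See Appendix C. ■

The proof depends on a property of the complex level sets of $f$. Even far from the origin, the real part of the position has only a bounded component along the gradient.

**Lemma 2:** For $f$ as in (8) and any constant $c$, there is $K<\infty$ such that

$$\big|(\operatorname{Re}\theta)\cdot\nabla f(\theta)\big|\le K\,|\nabla f(\theta)|\qquad\text{for all }\theta\in\mathbb C^d\text{ with }f(\theta)=c. \tag{10}$$

*Proof:* See Appendix B. ■

We use (10) twice. It first bounds the force by the inverse square of the distance to the nearest singularity in complex time. It then shows that $\operatorname{Re}\theta$ grows too slowly for a singularity to form. The motion is therefore entire, and Liouville's theorem applies.

### C. Global Convergence

Call a gain vector $(k_s)$ *rigid* if the following holds for all $P,Q$ and all positive $C_j,\kappa_j$: whenever a solution of (7) on an open interval has $x>0$ and every sum $\sum_{m\in s\cap P}x_m$ constant, $x$ is constant.

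The potential of (7) is a multiple of $\sum_mx_m/k_m$. Since each source uses a single gain, this equals $\sum_sz_s/k_s$. Constant source rates thus force constant potential, and Theorem 1 yields the following.

**Lemma 3:** Commensurable gains are rigid. Moreover, all gain vectors that are not rigid lie in the zero set of a nonzero polynomial $\Psi$, which depends only on $A$ and on the assignment of trees to sources.

*Proof:* See Appendix D. ■

We can now state the main result.

**Theorem 2:** Take any network, any utilities and helper costs as in Section II-A, and any $\kappa_j>0$. If the gains $k_s$ are commensurable, then every trajectory of (5)–(6) with $x(0)>0$ and $p(0)\ge0$ converges to a single saddle point. The same holds for all positive real gains with $\Psi(k)\ne0$.

*Proof:* See Appendix E. ■

The initial rates must be positive because a tree with rate zero keeps that rate under (6). The optimal rates and prices need not be unique, and the limit may depend on the initial state.

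A saddle point is *strictly complementary* if every unused tree has $q_m>g_m(x)$ and every link with price zero has $y_j<C_j$.

**Theorem 3:** In the setting of Theorem 2, assume also that $U_s''<0$ and $G_h''>0$, and that the limit $(x^*,p^*)$ is strictly complementary. Then, for some $\delta>0$,

$$|x(t)-x^*|+|p(t)-p^*|=O(t^{-\delta}).$$

These hypotheses do not imply exponential convergence. In the session of Section II-C, with uplinks $(4,1,1)$ and rule (6) with gain $1$, some trajectories have error at least $c/(1+t)$ for a constant $c>0$.

*Proof:* See Appendix F. ■

### D. Smaller Powers of the Rate

One might expect any nonlinear gain to destroy the resonance. The next theorem shows that this is false for exponents arbitrarily close to $1$.

**Theorem 4:** For every rational $\gamma\in[0,1)$, there is a network with one source, no helpers and an integer matrix $A$ that has the following property. Take $\kappa_j=1/C_j$, any common gain $k_m=k>0$, and $U(z)=\beta\log z$ with $\beta$ sufficiently large. Then (4)–(5) has a nonconstant periodic trajectory on which all rates and prices are positive.

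*Proof:* See Appendix G. ■

## IV. Applications

### A. Multi-party Conferencing

Rule (6) uses the same measurements as the algorithm of [1]. The source applies the same correction to $\log x_m$ instead of $x_m$. With the logarithmic model of video quality in [1] and no helper cost, the rule is

$$\dot x_m=k_s\Big(\beta_s\frac{x_m}{z_s}-x_mq_m\Big).$$

For a single path, this is the source law of Kelly, Maulloo and Tan [3].

By Theorem 2, each source may choose any positive rational gain without coordinating with the others. The fluid model then converges from all positive initial rates. This covers overlapping conferences, participants who only receive, restricted families of trees, downlink limits and bottlenecks inside the network.

### B. Zero-Sum Games

Consider a matrix game in which the column player pays $A_{jm}$ to the row player. If both players use replicator dynamics and the game has an interior equilibrium, the motion is recurrent [19]. Convergence is commonly restored by a correction such as optimism; see [20] for a recent result. Theorem 2 gives a flow that needs no correction.

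**Corollary 1:** Let $A$ have positive rational entries, and write $z=\sum_mx_m$. Along any trajectory of

$$\dot x_m=x_m\big(1/z-(A^Tp)_m\big),\qquad \dot p_j=\big((Ax)_j-1\big)^+_{p_j}$$

with $x(0)>0$ and $p(0)\ge0$, the pair $(x/z,p)$ converges to a Nash equilibrium, and $1/z$ converges to the value of the game.

*Proof:* Apply Theorem 2 with one source and $U=\log$. At the limit, (2) gives $\sum_jp_j=p^TAx=1$. Conditions (2) and (3) also give $A(x/z)\le(1/z)\mathbf 1$ and $A^Tp\ge(1/z)\mathbf 1$. These are the equilibrium conditions. ■

Adding a constant to all payoffs brings every rational game into this form.

## V. Conclusion and Future Work

In the delay-free fluid model, the primal-dual algorithm needs neither added damping nor a condition on the network to handle multiple trees. Commensurable rate-proportional gains, one per source, give convergence from all positive initial rates. The guarantee is about convergence rather than speed: resonant networks can settle slowly, and we have no explicit value for the exponent in Theorem 3.

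Several questions remain. We have not treated feedback delay or discrete updates. We do not know whether any gain vector fails to be rigid, since our proof of Lemma 2 needs integer exponents. We also leave open the exponents $\gamma>1$. The case $\gamma=2$ is of particular interest because it is the gain of Coupled multi-path TCP in the model of [11].

## Appendix

We write $a\lesssim b$ when $a$ is at most a constant times $b$.

### A. Proof of Lemma 1

For any pair $e=(x^e,p^e)$ satisfying (2), we use the standard Lyapunov function (see [4], [11])

$$V_e(x,p)=\sum_m\frac1{k_m}\Big(x_m-x^e_m-x^e_m\log\frac{x_m}{x^e_m}\Big)+\sum_j\frac{(p_j-p^e_j)^2}{2\kappa_j}.$$

The logarithmic term is omitted when $x^e_m=0$. The $m$-th bracket is at least $(x_m-x_m^e)^2/(2\max(x_m,x_m^e))$.

Write (5) as $\dot p_j=\kappa_j(y_j-C_j+r_j)$, where $r_j\ge0$ and $r_jp_j=0$. Almost everywhere,

$$\dot V_e=(x-x^e)\cdot(g(x)-q)+(p-p^e)\cdot(Ax-C)-p^e\cdot r.$$

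Expand around $e$. The two terms $\pm(p-p^e)\cdot A(x-x^e)$ cancel, and (2) gives

$$\dot V_e=-D_e-p^e\cdot r, \tag{11}$$

where

$$D_e=(x-x^e)\cdot\big(g(x^e)-g(x)\big)+x\cdot\big(q^e-g(x^e)\big)+p\cdot(C-Ax^e).$$

By strict concavity of the $U_s$ and strict convexity of the $G_h$, the first term of $D_e$ is nonnegative and vanishes only if $Bx=Bx^e$. The third term is nonnegative. The second is nonnegative if $e$ is a saddle point.

Now take $e=(x^*,p^*)$. Then $V_e$ is nonincreasing, so the trajectory is bounded and

$$\inf_tx_m(t)>0\quad\text{whenever }x_m^*>0. \tag{12}$$

In particular, $z_s$ stays away from zero if $U_s'(0+)=\infty$. Thus $g$ is continuous and bounded on the closure of the trajectory. The derivatives of $\log x_m$ and $p_j$ are bounded, so the trajectory exists for all time and is Lipschitz. Integrating (11) gives

$$\int_0^\infty D_e\,dt<\infty,\qquad \int_0^\infty r_j\,dt<\infty\quad\text{if }p_j^*>0. \tag{13}$$

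Let $(x(t_n),p(t_n))$ tend to a limit point, with $t_n\to\infty$. By the Arzelà–Ascoli theorem, a subsequence of the shifted trajectories $(x(t_n+\cdot),p(t_n+\cdot))$ converges locally uniformly to a curve $(\bar x,\bar p)$ on $\mathbb R$. By (13), $D_e$ vanishes on this curve. Hence

$$B\bar x=Bx^*,\qquad g(\bar x)=g^*,\qquad \bar x_m(q_m^*-g_m^*)=0. \tag{14}$$

Passing to the limit in the integral forms of (6) and (5) proves (a) and (b). By (13), the function in (b) is constant on all of $\mathbb R$ when $p_j^*>0$.

By (a), each $\bar x_m$ is either always positive or identically zero. By (a) and (14),

$$\dot{\bar x}_m=-k_m\bar x_m(\bar q_m-q_m^*).$$

The boundary of each closed set $\{t:\bar p_j(t)=0\}$ is closed and nowhere dense. Any time outside these finitely many boundaries lies in an open interval on which each $\bar p_j$ is positive throughout or zero throughout. On such an interval, let $Q$ consist of the links with $\bar p_j>0$ or $p_j^*>0$. For $j\in Q$ we have $\dot{\bar p}_j=\kappa_j(\bar y_j-C_j)$. For $j\notin Q$ we have $\bar p_j-p_j^*=0$. This proves (c). ■

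### B. Proof of Lemma 2

Put $\zeta_j=e^{\theta_j}$. Since the exponents are integers, $f(\theta)-c=F(\zeta)$ for a Laurent polynomial $F$. The vector $\eta=\nabla f$ has entries $\eta_j=\zeta_j\,\partial F/\partial\zeta_j$, and $\operatorname{Re}\theta_j=\log|\zeta_j|$.

Inequality (10) is trivial where $\eta=0$. It remains to bound

$$\frac{\big|\sum_j\eta_j\log|\zeta_j|\big|}{|\eta|} \tag{15}$$

on the set $X=\{\zeta\in(\mathbb C\setminus\{0\})^d:F=0,\ \eta\ne0\}$. This set is empty or a smooth variety of dimension $d-1$. If $d=1$ it is finite, so assume $d\ge2$.

We use Hironaka's theorem [21] in the following form. Suppose that a smooth complex variety $X$ is open and dense in a projective variety $\overline X$. Then $X$ is also open and dense in a smooth projective variety $\widetilde X$, such that $\widetilde X\setminus X$ is a simple normal crossings divisor and the identity of $X$ extends to a morphism $\widetilde X\to\overline X$.

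Apply this, component by component, to the closure of the graph of $\zeta\mapsto[\eta]$ in $(\mathbb P^1)^d\times\mathbb P^{d-1}$. The direction $[\eta]$ then extends holomorphically to $\widetilde X$.

Around any point of $\widetilde X$, choose a small coordinate polydisc with coordinates $\tau_1,\dots,\tau_{d-1}$ in which $X$ is given by $\tau_1\cdots\tau_l\neq0$, for some $l\ge0$. On this polydisc, $[\eta]=[\nu]$ for a holomorphic vector $\nu$ that vanishes nowhere. Each $\zeta_j$ is meromorphic and has no zero or pole in $X$, so

$$\zeta_j=e^{\sigma_j(\tau)}\prod_{i\le l}\tau_i^{\,n_{ij}},$$

with $\sigma$ holomorphic and $n_i=(n_{ij})_j\in\mathbb Z^d$.

The form $dF=\sum_j\eta_j\,d\zeta_j/\zeta_j$ restricts to zero on $X$. Therefore

$$\nu\cdot d\sigma+\sum_{i\le l}(\nu\cdot n_i)\frac{d\tau_i}{\tau_i}=0.$$

Comparing coefficients of $d\tau_i$ gives $\nu\cdot n_i=-\tau_i\,\nu\cdot\partial\sigma/\partial\tau_i$. It follows that

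$$\sum_j\nu_j\log|\zeta_j|=\nu\cdot\operatorname{Re}\sigma-\sum_{i\le l}\big(\tau_i\log|\tau_i|\big)\,\nu\cdot\frac{\partial\sigma}{\partial\tau_i}.$$

On a smaller polydisc the right side is bounded, and $|\nu|$ is bounded below. Expression (15) is unchanged when $\eta$ is replaced by $\nu$, so it is bounded there. Finitely many such polydiscs cover the compact space $\widetilde X$. ■

### C. Proof of Theorem 1

Let $c$ be the constant value of $f$. The substitution $\theta=\Gamma^{1/2}\vartheta$ reduces (9) to the case $\Gamma=I$, with a new real vector $b$. It preserves the left side of (10) and changes $|\nabla f|$ by a bounded factor. Integer exponents are needed only to obtain (10), so we may assume that $\Gamma=I$ and that (10) holds.

Assume that the interval contains $0$. The solution is analytic there. Let $\rho\in(0,\infty]$ be the radius of convergence of its Taylor series, and put $\eta(t)=\nabla f(\theta(t))$. By the identity theorem,

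$$\theta''=b-\eta,\qquad f(\theta)=c$$

throughout the complex disc $|t|<\rho$.

*Step 1: a bound on the force.* We claim that if the disc of radius $R$ about $t_0$ lies in $|t|<\rho$, then

$$|\eta(t_0)|\le2|b|+K_1R^{-2}, \tag{16}$$

where $K_1$ depends only on $K$.

Define

$$W=2(\operatorname{Re}\theta)\cdot\eta=\theta\cdot\eta+\overline\theta\cdot\eta.$$

By (10), $|W|\le2K|\eta|$. Write $\bar\partial=\partial/\partial\bar t$. Since $\theta$ and $\eta$ are holomorphic and $b$ is real,

$$\bar\partial^2W=\overline{\theta''}\cdot\eta=b\cdot\eta-|\eta|^2. \tag{17}$$

Choose a smooth function $0\le\psi\le1$, compactly supported in the disc of radius $R$ about $t_0$ and equal to $1$ on the concentric disc of radius $R/2$. By rescaling one fixed cutoff, we obtain $|\bar\partial^2(\psi^4)|\le K_0R^{-2}\psi^2$ with an absolute constant $K_0$.

Multiply (17) by $\psi^4$, integrate with respect to area, and integrate by parts twice. With $\Lambda=|b|+2KK_0R^{-2}$, the Cauchy–Schwarz inequality gives

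$$\int\psi^4|\eta|^2\le\Lambda\int\psi^2|\eta|\le\Lambda\,(\pi R^2)^{1/2}\Big(\int\psi^4|\eta|^2\Big)^{1/2}.$$

Thus $\int\psi^4|\eta|^2\le\pi R^2\Lambda^2$. The function $|\eta|^2$ is subharmonic, so its value at $t_0$ is at most its mean on the disc of radius $R/2$. Hence $|\eta(t_0)|\le2\Lambda$, which is (16).

*Step 2: there is no singularity.* Suppose that $\rho<\infty$. For $|\omega|=1$ and $0\le r<\rho$, put

$$w(r)=\operatorname{Re}\theta(r\omega),\qquad \delta=\rho-r.$$

All constants in this step are independent of $r$ and $\omega$.

By (16), $|\eta|+|\theta''|\lesssim\delta^{-2}$ at $r\omega$. Integration along the radius gives $|\theta'|\lesssim\delta^{-1}$ and $|w|\lesssim\delta^{-1}$. Since $w$ is real, a second use of (10) gives

$$\frac{d^2}{dr^2}\frac{|w|^2}{2}=|w'|^2+\operatorname{Re}\big(\omega^2(w\cdot b-w\cdot\eta)\big)\le|\theta'|^2+|b||w|+K|\eta|\lesssim\delta^{-2}.$$

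Integrating twice, we find

$$|w|^2\lesssim1+\log(\rho/\delta).$$

Each exponential in $\eta$ has modulus $e^{\alpha_m\cdot w}$. Consequently, for some constant $K_2$,

$$|\eta(r\omega)|\lesssim\exp\Big(K_2\sqrt{1+\log(\rho/\delta)}\Big)\lesssim\delta^{-1/2}.$$

This bound is integrable in $r$. So $\theta'$ and $\theta$ are bounded on the whole disc $|t|<\rho$.

The right side of (9) is entire. The local existence theorem for holomorphic differential equations therefore continues $\theta$ to a disc of one fixed radius about every point of $|t|<\rho$. Then the circle $|t|=\rho$ contains no singular point, which contradicts the definition of $\rho$.

*Step 3: conclusion.* We now know that $\theta$ is entire. Letting $R\to\infty$ in (16) shows that $\eta$ is bounded, so it is constant by Liouville's theorem. Hence each $\alpha_m\cdot\theta(t)$ is a real polynomial, and

$$\sum_mc_me^{\alpha_m\cdot\theta(t)}=c\qquad\text{for all real }t.$$

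All terms are positive, so each polynomial is bounded above. It is therefore constant or tends to $-\infty$ as $t\to\infty$. Taking this limit shows that the constant terms alone sum to $c$. By positivity, there are no other terms. ■

### D. Proof of Lemma 3

Let the gains be commensurable, and consider a positive solution of (7) with constant source rates near a time $t_0$. The claim is trivial if $P$ or $Q$ is empty. Otherwise, since $A$ is rational, we can choose $\hat k>0$ so that all the vectors

$$\alpha_m=(k_m/\hat k)\,(A_{jm})_{j\in Q}$$

are integral. Define

$$\theta(t)=-\hat k\int_{t_0}^tv,\qquad f(\theta)=\sum_{m\in P}\frac{\hat k}{k_m}\,x_m(t_0)\,e^{\alpha_m\cdot\theta}.$$

The first equation of (7) gives $x_m(t)=x_m(t_0)e^{\alpha_m\cdot\theta(t)}$. The second then gives

$$\ddot\theta_j=\hat k\kappa_j\big(C_j-\partial_jf(\theta)\big).$$

Also, $f(\theta(t))=\hat k\sum_sz_s/k_s$ is constant. Theorem 1 shows that $x$ is constant.

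For the second assertion, fix $P$ and $Q$. System (7) is polynomial in its state and parameters. The source rates are constant along a solution exactly when all their time derivatives vanish at its initial point. These derivatives are polynomials in $(x,v,k,\kappa,C)$. By Hilbert's basis theorem, finitely many of them define the same zero set.

Add the conditions $x,k,\kappa,C>0$ and $\dot x\ne0$, project onto $k$, and take the union over $P$ and $Q$. The result is the set of gain vectors that are not rigid. It is semialgebraic by the Tarski–Seidenberg theorem [22]. It contains no rational vector, so it has empty interior. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial. ■

### E. Proof of Theorem 2

By Lemma 3, the gains are rigid.

*Step 1: every limit point satisfies (2).* Take the curve $(\bar x,\bar p)$ of Lemma 1 through a limit point. Its source rates are constant by (a). Rigidity and (c) give $\dot{\bar x}=0$ on a dense set of times. Since $\dot{\bar x}$ is continuous, $\bar x$ is constant. Thus $\bar x_m(g_m^*-\bar q_m)=0$ for every $m$.

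If $\bar y_j>C_j$, then (b) makes $\bar p_j$ unbounded as $t\to\infty$. If $\bar y_j<C_j$ and $\bar p_j(0)>0$, then (b) makes $\bar p_j$ grow linearly as $t\to-\infty$. Both are impossible, so the limit point satisfies (2). Its rate vector is feasible and has $B\bar x=Bx^*$, so it is optimal.

*Step 2: every limit point satisfies (3).* Fix a limit point $e=(\bar x,\bar p)$. Put $d_m=g_m^*-\bar q_m$, and suppose that the set $M_+=\{m:d_m>0\}$ is nonempty.

For $m\in M_+$, condition (2) gives $\bar x_m=0$. Since (12) holds for every saddle point, no optimal solution uses tree $m$. All limit points have optimal rates, so $x_m(t)\to0$.

Choose $\epsilon>0$ so small that $V_e\le\epsilon$ implies $g_m(x)-q_m\ge d_m/2$ for all $m\in M_+$. While $V_e\le\epsilon$, equations (11) and (6) give

$$\dot V_e\le\sum_{m\in M_+}d_mx_m\le\frac{d}{dt}\sum_{m\in M_+}\frac{2x_m}{k_m}. \tag{18}$$

Choose a time $t_1$ at which $V_e<\epsilon/2$ and after which $\sum_{m\in M_+}2x_m/k_m<\epsilon/2$. By (18), $V_e$ never reaches $\epsilon$ after $t_1$. Hence $\dot x_m\ge k_md_mx_m/2$ for all $t\ge t_1$ and $m\in M_+$. Since $x_m(t_1)>0$, this contradicts $x_m(t)\to0$.

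*Step 3: convergence.* The trajectory is bounded, so it has a limit point $e$. By Steps 1 and 2, $e$ is a saddle point. Then $V_e$ is nonincreasing and tends to zero along a sequence of times. Therefore $V_e\to0$, and the trajectory converges to $e$. ■

### F. Proof of Theorem 3

*Upper bound.* Let $P$ and $Q$ be the supports of $x^*$ and $p^*$. By convergence and strict complementarity, the following hold for large $t$:

- $p_j>0$ for $j\in Q$, and $p_j=0$ for $j\notin Q$;
- $x_m\lesssim e^{-at}$ for $m\notin P$, with some $a>0$.

Put $\epsilon(t)=|Bx(t)-Bx^*|+e^{-at}$. The curvature assumptions and (13) give $\int_0^\infty\epsilon^2<\infty$. For large $t$, the vector $u=(x_P,\,p_Q-p_Q^*)$ solves (7) up to an additive error of size $O(\epsilon(t))$.

Let $A_{QP}$ and $B_P$ denote the corresponding submatrices, and define the affine space

$$E_0=\{(x_P,v):A_{QP}x_P=C_Q,\ \ A_{QP}^Tv=0,\ \ B_Px_P=Bx^*\}.$$

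By strict complementarity, points of $E_0$ near $u^*=(x_P^*,0)$ represent saddle points, with the remaining rates and prices set to zero.

Let $X(\tau;u)$ be the rate component of the exact solution of (7) from $u$. The function

$$\Delta(u)=\int_0^1|B_PX(\tau;u)-Bx^*|^2\,d\tau$$

is real analytic near $u^*$ and vanishes at $u^*$.

We check that its zeros lie in $E_0$. If $\Delta(u)=0$, rigidity makes $X$ constant, so $A_{QP}^Tv=0$ along the solution. Differentiating gives

$$A_{QP}^T\operatorname{diag}(\kappa_Q)\,A_{QP}(X-x_P^*)=0.$$

Hence $A_{QP}X=A_{QP}x_P^*=C_Q$, and $u\in E_0$.

Łojasiewicz's inequality [23] states that the absolute value of a real analytic function is locally at least a constant times a power of the distance to its zero set. Thus $\operatorname{dist}(u,E_0)\lesssim\Delta(u)^\delta$ near $u^*$, for some $\delta>0$.

Gronwall's inequality gives $\Delta(u(t))\lesssim\int_t^{t+1}\epsilon^2$. So for every large $T$ there is $t_1\in[T,2T]$ with $\Delta(u(t_1))\lesssim1/T$. The point of $E_0$ nearest to $u(t_1)$ then represents a saddle point $e_T$ with

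$$V_{e_T}\big(x(t_1),p(t_1)\big)\lesssim T^{-2\delta}+e^{-aT}.$$

The function $V_{e_T}$ is nonincreasing. On the bounded trajectory it is at least a fixed multiple of the squared distance to $e_T$. Hence the state at every time $t\ge2T$, and also the limit, lie within $O(T^{-\delta})$ of $e_T$. Taking $T=t/2$ proves the bound.

*Lower bound.* In the stated session, the unique saddle point has $x^*=(1,1,1)$ and positive prices. The Jacobian there is the same for $\gamma=1$ as for $\gamma=0$. By Section II-C, it has eigenvalues $\pm i$.

The linearized flow does not increase the positive definite quadratic part of $V_e$. So no eigenvalue has positive real part, and those on the imaginary axis are semisimple. The linearized flow therefore preserves some Euclidean norm on its center subspace.

By the center manifold theorem [24], there is a locally invariant $C^2$ graph over this subspace, tangent to it at the saddle point. A trajectory that starts on the graph close enough to the saddle point stays close, because $V_e$ is nonincreasing. It therefore stays on the graph. Its center coordinate $\xi$ satisfies $\frac{d}{dt}|\xi|\ge-K_3|\xi|^2$ for some constant $K_3$. If $\xi(0)\ne0$, integration gives $|\xi(t)|\ge c/(1+t)$. ■

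### G. Proof of Theorem 4

Write $\gamma=1-r/n$ with integers $1\le r\le n$. Let $N=3\cdot n!$, index the trees by $m\in\mathbb Z_N$, and put $\phi_m=2\pi m/N$. For $\chi(t)=1+\frac12\cos t$, expand

$$\chi^n=\sum_{l=0}^na_l\cos lt,\qquad\chi^r=\sum_{l=0}^rb_l\cos lt.$$

All these coefficients are positive rationals. Choose a positive integer $L$ such that $\lambda_l=Ll^2b_l/a_l$ is an integer for $1\le l\le r$.

We construct one family of links for each harmonic $l=1,\dots,r$. Define the Ramanujan sum

$$\rho_l(m)=\sum_{u\in\mathbb Z_N:\ \gcd(u,N)=l}e^{iu\phi_m}.$$

It is an integer, it is even as a function of $m$, and $|\rho_l|<N$. Every integer from $1$ to $n$ divides $N$. Orthogonality of characters therefore gives, for $0\le l'\le n$,

$$\sum_m\rho_l(j-m)\,e^{il'\phi_m}=\begin{cases}Ne^{il\phi_j},&l'=l,\\0,&l'\ne l.\end{cases} \tag{19}$$

The links are the pairs $(l,j)$ with $1\le l\le r$ and $j\in\mathbb Z_N$. Set

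$$A_{(l,j),m}=\lambda_l\big(N+\rho_l(j-m)\big),\qquad C_{(l,j)}=\lambda_lN^2a_0.$$

Given $k$ and $\beta$, put

$$\omega^2=\frac{(1-\gamma)kL}{a_0},\qquad \mu=\frac{\beta}{N^3a_0\sum_l\lambda_l},$$

and consider

$$x_m(t)=\chi(\omega t+\phi_m)^n,\qquad p_{(l,j)}(t)=\mu+\frac{a_l}{Na_0l\omega}\sin l(\omega t+\phi_j).$$

The rates are positive. So are the prices when $\beta$ is large.

The source rate is the constant $z=Na_0$. By (19),

$$y_{(l,j)}=C_{(l,j)}+\lambda_lNa_l\cos l(\omega t+\phi_j),$$

so (5) holds with $\kappa_{(l,j)}=1/C_{(l,j)}$. A second use of (19), together with the evenness of $\rho_l$, gives

$$q_m=\frac\beta z+\frac{L}{a_0\omega}\sum_{l=1}^rl\,b_l\sin l(\omega t+\phi_m).$$

Finally, $x_m^{1-\gamma}=\chi(\omega t+\phi_m)^r$, and therefore

$$\frac{d}{dt}x_m^{1-\gamma}=-\omega\sum_{l=1}^rl\,b_l\sin l(\omega t+\phi_m)=(1-\gamma)\,k\Big(\frac\beta z-q_m\Big).$$

This is (4). ■
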